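\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\def\paradot#1{\par\vspace{1.3ex}\noindent{\bf\boldmath{#1.}}}
\def\qed{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par}
\def\e{{\rm e}}
\def\E{\mathbb{E}}
\def\P{{\rm P}}
\def\R{\mathbb{R}}
\def\D{{\cal D}}
\def\LDOF{\mathit{LDOF}}
\def\eps{\varepsilon}

\begin{document}
\title{\vspace{-3ex}\bf\Large\hrule height5pt \vskip 6mm
A Simple Reflection Proof of the False-Detection Bound
for Local Distance-Based Outliers
\vskip 6mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-5ex}

\begin{abstract}
An outlier detector should rarely flag a normal object. For the
\textit{Local Distance-based Outlier Factor} (LDOF), Zhang, Hutter and
Jin showed that the probability of this error is exponentially small in
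the neighbourhood size $k$. Their argument combines moment calculations
in a ball with McDiarmid's inequality. We give a shorter proof, in which
the neighbours are fixed up to reflection through the object and only
their $k$ signs remain random. It uses the Cauchy--Schwarz inequality,
Markov's inequality and $\cosh t\leq\e^{t^2/2}$. The resulting exponent
is larger than the original one and does not depend on the dimension.
The same argument covers densities that are continuous and positive at
the object, for which only a sketch was available, as soon as the sample
size exceeds a constant multiple of $k$.
\def\contentsname{\centering\normalsize Contents}
{\parskip=-2.5ex\tableofcontents}
\end{abstract}

\section{Introduction}\label{sec:introduction}

Outlier detection is usually applied to unlabelled data, where the rate
of false alarms cannot be measured directly. A theoretical bound on this
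rate is therefore a useful guide to setting parameters. Among the
methods built on nearest neighbours, some use a distance as the score
(e.g.\ top-$n$ KNN~\cite{Ramaswamy:00}), and others compare an object
with its surroundings (e.g.\ LOF~\cite{Breunig:00}).

LDOF, introduced by Zhang, Hutter and Jin~\cite{Zhang:09}, is of the
second kind. It divides the average distance from an object to its
neighbours by the average distance between those neighbours. The main
theorem of~\cite{Zhang:09} says that, for an object inside a uniform
cloud, this ratio exceeds a threshold $c>\frac12$ with exponentially
small probability. The proof rests on McDiarmid's
inequality~\cite{McDiarmid:89}. Tang and He~\cite{Tang:16} later took
the same route for a score based on kernel density estimates. We know of
no other proof of the LDOF bound.

A different technique is standard in the study of test statistics under
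symmetry: one conditions on the observations up to sign. It was used by
Efron~\cite{Efron:69} for Student's $t$, and by Eaton and
Efron~\cite{Eaton:70} and Pinelis~\cite{Pinelis:94} for Hotelling's
$T^2$. Bounding an exponential moment one term at a time goes back at
least to Hoeffding~\cite{Hoeffding:63} and Azuma~\cite{Azuma:67}. The
version for conditionally symmetric terms is Lemma~1.4
of~\cite{delaPena:04}, where it is credited to Wang, Hitczenko and
de~la~Pe\~na. There are also general tail bounds for quadratic forms in
random signs~\cite{Hanson:71,Cortinovis:20}, whose proofs are longer than
the one needed here.

In this paper we apply these two classical ideas, conditioning up to sign
and averaging term by term, to LDOF. Our contribution is the observation
that they reduce the false-detection theorem to a few lines, with a
better constant. Everything is proved directly, and none of the results
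just cited is assumed.

Section~\ref{sec:problem} states the claim to be proved, and
Section~\ref{sec:definition} rewrites LDOF in terms of scalar products.
The proof is in Section~\ref{sec:property}. Section~\ref{sec:examples},
which the proof does not use, examines the assumptions, and
Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

Let $x_p\in\R^d$ be the object under examination, and let
$x_1,\dots,x_k$, with $k\geq2$, be its nearest neighbours in a dataset
$\D$ of $N$ further objects. As in the analysis of~\cite{Zhang:09},
distances are squared Euclidean distances.

\begin{definition}[LDOF of $x_p$~\cite{Zhang:09}]
We set $\LDOF_k(x_p):=\bar d/\bar D$, where
\[
  \bar d:=\frac1k\sum_{j}\|x_j-x_p\|^2,\qquad
  \bar D:=\frac1{k(k-1)}\sum_{i\neq j}\|x_i-x_j\|^2 .
\]
The ratio is $+\infty$ if $\bar D=0<\bar d$.
\end{definition}

The objects of $\D$ are drawn independently from a density $f$, in one
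of two models.
\begin{itemize}
\item[(U)] \textit{Uniform neighbourhood:} $N=k$, and $f$ is uniform on
a ball centred at $x_p$.
\item[(C)] \textit{Continuous density:} $f$ is continuous at $x_p$, and
$f(x_p)>0$.
\end{itemize}
Positivity is implicit in~\cite{Zhang:09}, where $f$ is treated as
locally uniform, and it cannot be omitted (Section~\ref{sec:examples}).
For a threshold $c>\frac12$ we write
\[
  \delta:=1-\frac1{2c}\in(0,1).
\]
Theorem~5 of~\cite{Zhang:09} asserts that
\begin{equation}\label{eq:target}
  \P[\LDOF_k(x_p)>c]\;<\;\e^{-\alpha(k-2)},\qquad
  \alpha:=\frac2{25}\,\delta^2\Big(\frac d{d+2}\Big)^2,
\end{equation}
in model (U), and also in model (C) when $N\gg k$.

The original proof evaluates a radial integral over the ball, computes
the expectations of two statistics, bounds the effect of one neighbour
on each of them, and inserts the results into McDiarmid's inequality.
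These steps are needed because the lengths $\|x_j-x_p\|$ are left random.
LDOF is invariant under scaling, so once the lengths are fixed they can
be normalised away.

\section{Formal Definition of Reflected Neighbourhoods}\label{sec:definition}

From now on $x_p=0$, so that reflecting a neighbour through $x_p$ means
changing its sign.

\begin{definition}[Reflected neighbourhoods]
Given $v_1,\dots,v_k\in\R^d$, each of the $2^k$ sign patterns
$\eps\in\{-1,1\}^k$ defines a reflected neighbourhood
$(x_1,\dots,x_k)=(\eps_1v_1,\dots,\eps_kv_k)$.
\end{definition}

To see how LDOF depends on the signs, put
\[
  Q:=\sum_j\|x_j\|^2,\qquad s_j:=\sum_{i<j}x_i,\qquad
  T:=\sum_{i<j}x_i\cdot x_j=\sum_j x_j\cdot s_j .
\]
Reflections leave $Q$ unchanged. Expanding the squares gives
\begin{equation}\label{eq:expand}
  \bar d=\frac Qk,\qquad \bar D=\frac2k\Big(Q-\frac{2T}{k-1}\Big),
\end{equation}
and hence, for $Q>0$,
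\begin{equation}\label{eq:event}
  \LDOF_k(x_p)>c\quad\Longleftrightarrow\quad T>\tfrac12\,\delta(k-1)\,Q .
\end{equation}

\section{Properties of LDOF under Reflection}\label{sec:property}

\paradot{Counting reflections}
We first show that, wherever the neighbours lie, few of their
reflections make $x_p$ look like an outlier.

\begin{theorem}[Fraction of outlying reflections]\label{th:count}
Let $v_1,\dots,v_k\in\R^d$ be not all zero. The fraction of sign
patterns whose reflected neighbourhood has $\LDOF_k(x_p)>c$ is at most
$\e^{-\delta^2(k-1)/8}$.
\end{theorem}

\paradot{Proof}
Rescale so that $Q=\sum_j\|v_j\|^2=1$, and let the $\eps_j$ be
independent fair signs. By Cauchy--Schwarz, $\|s_j\|^2\leq k-1$. The sum
$s_j$ involves only $\eps_1,\dots,\eps_{j-1}$. Averaging over $\eps_j$
alone, and using $\cosh t\leq\e^{t^2/2}$, we therefore get
\[
  \E_{\eps_j}\big[\e^{\lambda x_j\cdot s_j}\big]
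  \;=\;\cosh(\lambda v_j\cdot s_j)
  \;\leq\;\e^{\lambda^2(k-1)\|v_j\|^2/2}
\]
for every real $\lambda$. The right-hand side contains no signs. Apply
this to $\e^{\lambda T}=\prod_j\e^{\lambda x_j\cdot s_j}$ for
$j=k,k-1,\dots,1$ in turn, noting that $\eps_j$ does not occur in the
factors before the $j$th. This gives
$\E[\e^{\lambda T}]\leq\e^{\lambda^2(k-1)/2}$. With $\lambda=\delta/2$,
the event in~(\ref{eq:event}) is $T>\lambda(k-1)$, and Markov's
inequality yields
\[
  \P[T>\lambda(k-1)]\;\leq\;\e^{-\lambda^2(k-1)}\,\e^{\lambda^2(k-1)/2}
  \;=\;\e^{-\delta^2(k-1)/8}.
\]
\qed

\paradot{False-detection probability}
For uniform data all sign patterns are equally likely, and for a
continuous positive density they are nearly so. This gives the main
result.

\begin{theorem}[False-detection probability of LDOF]\label{th:main}
Let $k\geq2$, $c>\frac12$ and $\beta:=\delta^2/10$.
\begin{itemize}
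\item[(a)] In model {\rm(U)},
$\;\P[\LDOF_k(x_p)>c]\leq\e^{-\delta^2(k-1)/8}$.
\item[(b)] In model {\rm(C)} there is a $q>0$, depending only on $f$,
$x_p$ and $c$, such that
\[
  \P[\LDOF_k(x_p)>c]<\e^{-\beta(k-2)}
  \quad\mbox{whenever}\quad N\geq\frac2q\Big(k+\ln\frac1\beta\Big).
\]
\end{itemize}
\end{theorem}

Since $\frac18>\frac1{10}>\frac2{25}$, both parts imply the strict
inequality~(\ref{eq:target}), in every dimension and for every $k\geq2$.
For example, at $c=1$ the rates in (a) and (b) are $\frac1{32}$ and
$\frac1{40}$, whereas $\alpha$ is $\frac1{200}$ in the plane and is
always below $\frac1{50}$. Part (b) also shows that $N\gg k$ need only
mean $N\geq Ck$ for a constant $C$ independent of $k$.

\paradot{Proof}
Reveal each object of $\D$ up to sign, i.e.\ condition on the unordered
pairs $\{v,-v\}$. This fixes all distances to $x_p$, which are almost
surely distinct and non-zero, and so it determines which objects are the
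$k$ neighbours. The signs remain independent, and an object with pair
$\{v,-v\}$ equals $v$ with probability
\[
  \pi(v):=\frac{f(v)}{f(v)+f(-v)} .
\]

(a) Here $\pi=\frac12$. Theorem~\ref{th:count} bounds the conditional
probability of $\LDOF_k(x_p)>c$, and we take expectations.

(b) Here $\pi(v)\to\frac12$ as $v\to0$. Choose a ball $B$ centred at $0$
on which $f>0$ and $\pi\leq\frac12\e^{\beta/8}$, and let
$q:=\int_Bf>0$. The number $M$ of objects in $B$ is determined by the
revealed pairs. If $M\geq k$, all neighbours lie in $B$, so each of their
sign patterns has conditional probability at most $2^{-k}\e^{\beta k/8}$.
By Theorem~\ref{th:count} and $k\leq2(k-1)$,
\[
  \P[\LDOF_k(x_p)>c,\ M\geq k]
  \;\leq\;\e^{\beta(k-1)/4}\,\e^{-5\beta(k-1)/4}\;=\;\e^{-\beta(k-1)} .
\]
Since $M$ is binomial, Markov's inequality applied to $2^{-M}$ gives
\[
  \P[M<k]\;\leq\;2^{k-1}\Big(1-\frac q2\Big)^N
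  \;\leq\;2^{k-1}\e^{-qN/2}
  \;\leq\;\beta\,2^{k-1}\e^{-k}\;\leq\;\beta\,\e^{-\beta(k-1)},
\]
where the last two steps use the assumption on $N$ and $\ln2+\beta<1$.
The two bounds add up to $(1+\beta)\e^{-\beta(k-1)}<\e^{-\beta(k-2)}$.
\qed

\medskip
The proof of (a) uses only that $f$ is symmetric about $x_p$. It also
applies unchanged to a larger dataset whose density is constant on a ball
around $x_p$, conditionally on that ball containing at least $k$ objects.

\paradot{Lower bound of LDOF}
The limiting value $\frac12$, which is the subject of Theorem~4
of~\cite{Zhang:09}, needs no separate concentration argument.

\begin{corollary}[Limiting value of LDOF]\label{cor:limit}
In model {\rm(C)}, let $k_n\to\infty$ and $k_n/N_n\to0$. Then
$\LDOF_{k_n}(x_p)\to\frac12$ in probability. If $k_n/\ln n\to\infty$,
for instance if $k_n=n$, the convergence holds with probability~1.
\end{corollary}

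\paradot{Proof}
We have $Q+2T=\|x_1+\dots+x_k\|^2\geq0$, so (\ref{eq:expand}) gives the
deterministic bound $\LDOF_k(x_p)\geq\frac12-\frac1{2k}$. For each fixed
$c>\frac12$, Theorem~\ref{th:main}(b) applies for all large $n$, and its
bound tends to zero. If $k_n/\ln n\to\infty$ the bounds are summable, and
we apply the Borel--Cantelli lemma for $c=\frac12+\frac1m$,
$m=1,2,\dots$.
\qed

\section{Examples and Assumptions}\label{sec:examples}

Some hypotheses are left informal in~\cite{Zhang:09}. Here we explain
the precise forms used above. In the examples, $d=1$ and $x_p=0$.

\paradot{Positive density}
Let $f(x)=2x$ on $[0,1]$ and $f=0$ elsewhere, which is continuous at $0$.
For every $N>k$, the $k$ neighbours, in random order and divided by the
$(k+1)$st smallest object, are independent with density $f$. This density
has second moment $\frac12$ and variance $\frac1{18}$. By the law of
large numbers, $\LDOF_k(x_p)\to\frac12\big/\frac19=\frac92$ in
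probability. Thus (\ref{eq:target}) fails for $c=1$ and large $k$,
however large $N$ is. If $x_p$ is itself drawn from $f$, then
$f(x_p)>0$ holds almost surely.

\paradot{Squared distances}
For neighbours uniform on $[-1,1]$, the unsquared average distances tend
to $\frac12$ and $\frac23$. Their ratio tends to $\frac34$, so
(\ref{eq:target}) would be false for $\frac12<c<\frac34$.

\paradot{Shrinking neighbourhoods}
In~\cite{Zhang:09} the limit is taken under the condition $\bar D\to0$.
This implies our condition $k/N\to0$. Indeed, if $\bar D\leq t$, then at
least half of the ordered pairs of neighbours have squared distance at
most $2t$. Applying Markov's inequality to the number of such pairs in
$\D$ gives
\[
  \P[\bar D\leq t]\;\leq\;\frac{2N(N-1)}{k(k-1)}\,\P[\|X-X'\|^2\leq2t],
\]
where $X,X'$ are independent with density $f$. The last probability tends
to zero with $t$, so $\bar D$ cannot tend to zero while $N/k$ stays
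bounded.

\paradot{Growth of $k$}
Almost sure convergence in Corollary~\ref{cor:limit} requires some growth
condition. Take one growing sample that is uniform on $[-1,1]$. For fixed
$k$, scale invariance shows that $\P[\LDOF_k(x_p)>1]$ is the same
positive number for all $N>k$. Hence this event occurs for infinitely
many $N$ with positive probability, and so with probability~1 by the
Hewitt--Savage zero-one law. Now keep each value of $k$ for at least $k$
consecutive values of $N$, and for so long that the event occurs during
that stretch with probability at least $1-2^{-k}$. Then $k\to\infty$ and
$k/N\to0$, but almost surely LDOF exceeds $1$ infinitely often.

\section{Conclusion}\label{sec:conclusion}

We have derived the false-detection bound for LDOF from one fact: only an
exponentially small fraction of the reflections of any neighbourhood make
its centre an outlier. The proof needs no moments of the sampling
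distribution and no bounded-differences inequality. It removes the
dimension from the exponent, improves the constant, and covers
non-uniform densities with a sample size linear in $k$. We have chosen
the estimates for brevity, and we do not claim that the exponents are
optimal.

\end{document}
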